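\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{Inference for biased models with an arbitrary design: quasi-instrumental variables and their dimension limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dropping $p$ predictors with nonzero coefficients from a linear model leaves a biased working model. For Gaussian designs with unknown covariance and no sparsity, a kept coefficient cannot be estimated at the root-$n$ rate once $p/n$ has a limit above one. We show that this barrier disappears when the kept predictor is a linear function of the removed ones plus an independent non-Gaussian error. The removed predictors may have any unknown sub-Gaussian law. For every non-Gaussian sub-Gaussian error law, root-$n$ inference is possible if and only if $p=O(n)$. Under a non-degeneracy condition it is possible for all $p=o(n^2)$, although no estimator is consistent when $p\ge 28n^2$. We also obtain the minimax rate $n^{-1/2}+\sqrt p/n$ in an intermediate class, and the minimax rate $p^{1/4}/\sqrt n$ when independence is dropped and only the existence of an instrument is assumed.

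\vspace{1ex}
{\it Running head.} Quasi-instruments for arbitrary designs.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations follow the linear model
\begin{equation}\label{full}
Y=\beta^\tau X+\varepsilon,\qquad E(\varepsilon|X)=0 .
\end{equation}
Split $X=(Z,U^\tau)^\tau$ into a kept predictor $Z$ and a vector $U$ of $p$ removed predictors, and write $\beta=(\theta,\gamma^\tau)^\tau$. Any further kept predictors can be placed in $U$. The working model is
\begin{equation}\label{work}
Y=\theta Z+\eta,\qquad \eta=\gamma^\tau U+\varepsilon .
\end{equation}
It is biased when $Z$ is correlated with $\gamma^\tau U$. We ask how large $p$ can be if $\theta$ is to be estimated at the root-$n$ rate, when nothing is sparse and the law of $U$ is unknown.

Lin, Zhu and Gai (2014) proposed to remove the bias with a quasi-instrumental variable made from the predictors themselves. They form a short vector $\tilde Z$ from $Z$ and a few columns of $U$, and estimate $\Sigma_{U,\tilde Z}^\tau\Sigma_{U,\tilde Z}$ by a $U$-statistic, where $\Sigma_{U,\tilde Z}=E(U\tilde Z^\tau)$. Their theory assumes an elliptical design, or the linearity condition of Hall and Li (1993). Their rank condition also forces the linear projection of $Z$ on $U$ to involve only the chosen columns.

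Most later solutions likewise need sparsity somewhere. The debiased LASSO needs a sparse $\gamma$ (Zhang and Zhang 2014; van de Geer {\it et al.} 2014; Javanmard and Montanari 2014). A dense $\gamma$ is allowed if the regression of $Z$ on $U$ is sparse (Zhu and Bradic 2018; Bradic, Fan and Zhu 2022; Xiong {\it et al.} 2026). When both are dense, a known covariance matrix gives root-$n$ inference for $p=O(n)$ (Chen, Liu and Mukherjee 2024). An unknown one gives slower rates, by polynomial approximation of its inverse (Kong and Valiant 2018). Lu (2026) showed that this loss is unavoidable for Gaussian designs. If the spectrum is only known to lie in a fixed nondegenerate interval of positive numbers, and $p/n$ has a finite limit above one, then the minimax mean squared error is of order $n^{-a}$ with $a<1$.

Every centered Gaussian design can be written as
\begin{equation}\label{first}
Z=L+W,\qquad L=\alpha^\tau U,\qquad W\mbox{ independent of }U,
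\end{equation}
with a normal $W$. We keep (\ref{first}), let $W$ be non-normal, and let the law of $U$ be arbitrary. That non-normality can identify a slope goes back to Geary (1942) and Reiers{\o}l (1950). The closest modern results are those of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). The latter obtain error $O(e_n^r+n^{-1/2})$ from nuisance estimates with error $e_n$, when the $(r+1)$th cumulant of $W$ is nonzero. These bounds do not give consistency here, because for dense $\alpha$ and $p\ge n$ the index $L$ cannot in general be estimated consistently.

Our instruments come from the complex zeros of $M_W(\zeta)=Ee^{\zeta W}$. Such zeros are a classical source of incompleteness in location families (Mattner 1993). We also recall contour integrals around them being used as instruments, given an accurate estimate of $L$, in an online manuscript of the CausalSmith project for which we cannot give an exact reference. No novelty is claimed for that device. The new problem is that the law of $Z$ reveals only the product $M_Z=M_LM_W$, and for an arbitrary design $M_L$ has zeros of its own. We show that the two kinds of zeros can be separated with far fewer observations than are needed to learn $L$, and we find the limits of this separation. The results are as follows.

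\begin{center}\small
\begin{tabular}{c|l|l}
\hline\hline
Class & Assumption on $Z$ & Minimax error for $\theta$\\ \hline
$\cP_0$ & (\ref{first}) with any non-normal $W$ & $n^{-1/2}$ if and only if $p=O(n)$\\
$\cP_1$ & $\cP_0$, and $M_L$ has no multiple zero & $n^{-1/2}+\sqrt p/n$ for $p=o(n^2)$\\
$\cP_2$ & $\cP_0$, and $M_W$ has a simple zero & $n^{-1/2}$ for $p=o(n^2)$\\
 & \quad that $M_L$ does not share & \\
$\cQ$ & some cubic in $Z$ is an instrument & $p^{1/4}/\sqrt n$ for $48n\le p\le n^2$\\
\hline\hline
\end{tabular}
\end{center}
In all four classes, consistent estimation is impossible when $p\ge28n^2$. Three comments are in order.
\begin{itemize}
\item First, the only condition on the joint law of $U$ in $\cP_0$ is a tail bound. We need no ellipticity, no weak dependence and no lower bound on eigenvalues, and $L$ need not be close to normal. To our knowledge, no earlier root-$n$ result for $p>n$ and dense coefficients has this generality.
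\item Second, the independence in (\ref{first}) is a real restriction, and Lin, Zhu and Gai do not make it. The class $\cQ$ shows what can be done without it.
\item Third, the results concern rates and limiting distributions. The tuning constants depend on the constants of the class, the asymptotic variances may be large, and we report no numerical study.
\end{itemize}

Section 2 states the conditions and identifies $\theta$. Section 3 gives the estimator and its asymptotic theory. Section 4 constructs the instrument in each class, and Section 5 gives the matching lower bounds. All proofs are in the Supplement that follows Section 5.

\section{Identifiability and remodeling}

\subsection{Model identifiability}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. Fix $K\ge30$, $R\ge2$ and $0<\delta\le1$. These numerical restrictions only ensure that the classes contain the examples used in Section 5.
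\begin{itemize}
\item[\it C1.] $Ee^{a^\tau U}\le e^{K^2|a|^2/2}$ for all $a\in\mathbb R^p$.
\item[\it C2.] (\ref{first}) holds with $|\alpha|\le K$, and $Ee^{tW}\le e^{K^2t^2/2}$ for all real $t$.
\item[\it C3.] $M_W$ has a zero in the complex disc $|\zeta|\le R$.
\item[\it C4.] $\|\eta\|_4\le K$ and $\Var(Y|X)\ge K^{-2}$.
\end{itemize}
Let $\cP_0$ be the class of models (\ref{full}) satisfying {\it C1--C4}. The laws of $U$ and $W$ are unknown and may change with $n$. Condition {\it C3} is just a quantitative form of non-normality.

\hd{Proposition 2.1} {\it Assume C2. If the $j$th cumulant of $W$ satisfies $|\kappa_j|>j!K^2R^{2-j}$ for some $j\ge3$, then C3 holds. Hence every non-normal (and nonconstant) $W$ satisfies C3 for some $R$.}

\medskip
If $M_W(\zeta^*)=0$, then $E(e^{\zeta^*Z}|U)=e^{\zeta^*L}M_W(\zeta^*)=0$, so $e^{\zeta^*Z}$ is uncorrelated with $\eta$. For example, if $W=\pm1$ with equal probabilities, then $\sin(\pi Z/2)$ is uncorrelated with every function of $U$. Two difficulties remain. A zero of $M_Z$ may belong to $M_L$, and then the instrument need not be valid. Also, if $\zeta^*$ is a zero of both factors, then $E(Ze^{\zeta^*Z})=M_Z'(\zeta^*)=0$ and the instrument is irrelevant.

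We will consider two subclasses. The class $\cP_1$ adds {\it C5} to $\cP_0$, and $\cP_2$ adds {\it C6} to $\cP_0$.
\begin{itemize}
\item[\it C5.] $|M_L(\zeta)|+|M_L'(\zeta)|\ge\delta$ for all $|\zeta|\le R$.
\item[\it C6.] There is $|\zeta^*|\le R$ with $M_W(\zeta^*)=0$ and $|M_Z'(\zeta^*)|\ge\delta$.
\end{itemize}

\hd{Remark 2.1.} Two-point laws, uniform laws and mixtures of two normals with equal variances all have simple zeros. For any such $W$, and $L=sL_0$ with a fixed law of $L_0$, condition {\it C6} holds for some $R$ and $\delta$ except at a discrete set of scales $s$.

\subsection{Re-modeling}

Both difficulties are handled by a real weight $h(U)$. Put $g(U)=E(\eta|X)$ and
$$H_h(\zeta)=E\{h(U)e^{\zeta L}\},\quad F_h(\zeta)=E\{h(U)e^{\zeta Z}\},\quad G_h(\zeta)=E\{h(U)\eta e^{\zeta Z}\}.$$
Independence gives
\begin{equation}\label{fact}
F_h=M_WH_h,\qquad G_h(\zeta)=M_W(\zeta)E\{h(U)g(U)e^{\zeta L}\}.
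\end{equation}
Let $\Gamma$ be a circle in $|\zeta|\le R+1$. Call the pair $(h,\Gamma)$ {\it valid} if $H_h$ has no zero on or inside $\Gamma$, and $M_W$ has no zero on $\Gamma$ and $N\ge1$ zeros inside, counted with multiplicity. Define the quasi-instrumental variable
\begin{equation}\label{V}
V=\Rea\frac{h(U)}{2\pi iN}\oint_\Gamma\frac{e^{\zeta Z}}{F_h(\zeta)}\,d\zeta .
\end{equation}

\hd{Lemma 2.2} {\it Under C1--C4, if $\|h\|_4<\infty$ and $(h,\Gamma)$ is valid, then $E(V|U)=0$, $E(V\eta)=0$ and $E(VZ)=1$. Consequently $\theta=E(VY)$.}

\section{Estimation and asymptotic normality}

\subsection{Estimation}

Divide the sample into three parts of size $m=\lfloor n/3\rfloor$, with empirical means $\PP_1,\PP_2,\PP_3$.
\begin{itemize}
\item[\it S1.] From the first part, construct weights $h_0=1,h_1,\dots,h_k$.
\item[\it S2.] From the second part, select one weight $h$ and a circle $\Gamma$.
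\item[\it S3.] Put $\hat F(\zeta)=\PP_3(he^{\zeta Z})$ and let $\hat N$ be its number of zeros inside $\Gamma$. Define $\hat V$ by (\ref{V}) with $\hat F,\hat N$ in place of $F_h,N$, and set $\hat\theta=\PP_3(\hat VY)$.
\end{itemize}
If a step is undefined, set $\hat\theta=0$. Steps {\it S1} and {\it S2} are specified in Section 4. For the standard error, let $\hat\eta=Y-\hat\theta Z$, $\hat r(\zeta)=\PP_3(h\hat\eta e^{\zeta Z})/\hat F(\zeta)$, and
$$\hat\sigma^2=\PP_3\hat\psi^2,\qquad
\hat\psi=\Rea\frac{h(U)}{2\pi i\hat N}\oint_\Gamma\frac{e^{\zeta Z}\{\hat\eta-\hat r(\zeta)\}}{\hat F(\zeta)}\,d\zeta .$$

\subsection{Asymptotic normality}

Every asymptotic statement below holds along an arbitrary sequence of models in the stated class, and hence uniformly over the class. In $H_h,F_h,G_h$ and $\|h\|_s$, a data-dependent $h$ is held fixed.

\hd{Theorem 3.1} {\it Assume C1--C4. Suppose that for some constant $c>0$, with probability tending to one, $(h,\Gamma)$ is valid and $|F_h|\ge c$ on $\Gamma$. Suppose also that $\sup_\Gamma|G_h|=O_p(1)$ and $\|h\|_{24}=O_p(B_n)$, where $1\le B_n=o(\sqrt n)$. Then
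$$\hat\theta-\theta=O_p(B_n/\sqrt n).$$
If $B_n$ is bounded, then moreover
\begin{equation}\label{clt}
\sqrt m\,(\hat\theta-\theta)/\hat\sigma\stackrel{D}\longrightarrow N(0,1),\qquad \hat\sigma=O_p(1).
\end{equation}}

\hd{Remark 3.1.} The linearity of $g$ is never used in this theorem or in Theorems 4.1--4.3. They hold for $Y=\theta Z+g(U)+\varepsilon$ with any $g$ compatible with {\it C4}.

\section{Construction of the variable $V$}

For given weights let $\tilde F_j(\zeta)=\PP_2\{h_j(U)e^{\zeta Z}\}$. By (\ref{fact}), every $F_{h_j}$ vanishes at the zeros of $M_W$. The aim of {\it S1} is to leave these functions with no other common zero. Methods 1 and 2 then perform {\it S2} by
\begin{equation}\label{sel}
\hat\zeta\in\mathop{\rm argmin}_{|\zeta|\le R}\max_j|\tilde F_j(\zeta)|,\qquad
(\hat\jmath,\hat s)\in\mathop{\rm argmax}_{j,\ \rho\le s\le2\rho}\ \min_{|\zeta-\hat\zeta|=s}|\tilde F_j(\zeta)|,
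\end{equation}
with $h=h_{\hat\jmath}$ and $\Gamma=\{|\zeta-\hat\zeta|=\hat s\}$. The constants $\rho$, $k$ and $J$ in this section depend only on $K,R,\delta$ and are fixed in the proofs. The weights cost $O(np)$ operations, and the remaining searches are in the complex plane.

\subsection{Method 1: any non-normal error}

Cut the first part of the sample into $k$ groups of $J$ equal batches. In group $l$, start from $b_0=0$ and iterate
\begin{equation}\label{sgd}
b_t=b_{t-1}+K^{-2}\,\PP_{l,t}\{U(Z-b_{t-1}^\tau U)\},\qquad t=1,\dots,J,
\end{equation}
where $\PP_{l,t}$ averages over batch $t$. Call the result $b^{(l)}$, and set
$$h_j(U)=\prod_{l=1}^j b^{(l)\tau}U,\qquad j=1,\dots,k.$$
Each $b^{(l)\tau}U$ may be a very poor predictor of $L$, but its bias is small. The products are therefore nearly unbiased for the powers of $L$, as in the moment estimates of Kong and Valiant (2018). Only a fixed accuracy is needed, because the weights serve to select an instrument that is then exactly valid. This is why $J$ and $k$ need not grow with $n$, and why no power of $n$ is lost.

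\hd{Theorem 4.1} {\it In $\cP_0$, if $p=O(n)$, Method 1 satisfies (\ref{clt}). More generally, $\hat\theta-\theta=O_p\{n^{-1/2}(1+p/n)^{Jk/2}\}$ whenever this rate tends to zero.}

\subsection{Method 2: an index without multiple zeros}

Take the inverse regression directions (Li 1991)
\begin{equation}\label{sir}
h_j(U)=\hat a_j^\tau U,\qquad \hat a_j=\PP_1(Z^jU),\qquad j=1,\dots,k.
\end{equation}
The coefficients in the Taylor series of $\tilde F_j$ are then two-sample versions of the $U$-statistic of Lin, Zhu and Gai, with powers of $Z$ in the role of $\tilde Z$. Write
$$\epsilon_n=n^{-1/2}+\sqrt p/n .$$

\hd{Theorem 4.2} {\it In $\cP_1$, if $p=o(n^2)$, Method 2 satisfies $\hat\theta-\theta=O_p(\epsilon_n)$.}

\subsection{Method 3: an unshared zero}

Under {\it C6} the weights (\ref{sir}) are needed only to choose the zero, and can then be discarded. Let $\hat\zeta$ minimize $\max_{0\le j\le k}|\tilde F_j(\zeta)|$ over
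$$\{\zeta:\ |\zeta|\le R,\ |\PP_2(Ze^{\zeta Z})|\ge\delta/2\},$$
and take $h=1$ and $\Gamma=\{|\zeta-\hat\zeta|=\rho\}$.

\hd{Theorem 4.3} {\it (a) In $\cP_2$, if $p=o(n^2)$, Method 3 satisfies (\ref{clt}).

(b) In $\cP_2$, for any $p$, there is a confidence set for $\theta$ with asymptotic coverage at least the nominal level which is a union of a bounded number of intervals of length $O_p(n^{-1/2})$.}

\medskip
Thus, in $\cP_2$, the removed predictors only have to choose among finitely many root-$n$ candidates. Theorem 5.1(c) shows that they can no longer do so when $p\ge28n^2$.

\subsection{Method 4: no model for the kept predictor}

We now drop (\ref{first}). Let $\tilde Z$ be a given vector of a fixed number of functions of $X$. Let $\cQ$ consist of the models (\ref{full}) satisfying {\it C1} and
\begin{itemize}
\item[\it C7.] $|\gamma|$, $\|Z\|_4$, $\|\eta\|_4$ and $\|\,|\tilde Z|\,\|_4$ are at most $K$, and some unknown $w^*$ with $|w^*|\le K$ satisfies $\Sigma_{U,\tilde Z}w^*=0$ and $E(Z\tilde Z^\tau)w^*=1$.
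\end{itemize}
For example, let $U$ be elliptical and let $Z$ be any function of $L=\alpha^\tau U$ and independent noise, such as a count or an ordinal score. If $\tilde Z$ consists of functions of $Z$, then $\Sigma_{U,\tilde Z}$ has rank at most one. A solution $w^*$ then exists whenever $E(Z\tilde Z)$ is not a multiple of $E(L\tilde Z)$.

Use the whole sample, with empirical mean $\PP_n$, and put
$$\hat\Lambda=\frac1{n(n-1)}\sum_{i\ne j}\tilde Z_iU_i^\tau U_j\tilde Z_j^\tau .$$
Let $\hat w$ minimize $w^\tau\hat\Lambda w$ subject to $|w|\le2K$ and $w^\tau\PP_n(\tilde ZZ)=1$. Set $\hat\theta=\hat w^\tau\PP_n(\tilde ZY)$.

\hd{Theorem 4.4} {\it In $\cQ$, Method 4 satisfies $\hat\theta-\theta=O_p(\min\{1,\epsilon_n^{1/2}\})$.}

\section{Lower bounds}

For a class $\cP$ let
$$\cR(\cP,t)=\inf_{\hat\theta}\sup_{P\in\cP}P(|\hat\theta-\theta|\ge t),$$
where the infimum is over all estimators. Let $\cP_0(\mu)$ be the part of $\cP_0$ in which $W$ has the given law $\mu$.

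\hd{Theorem 5.1} {\it There is an absolute constant $c>0$ for which the following hold.
\begin{itemize}
\item[(a)] Let $\mu$ be any law allowed by C2 and C3. If $p/n\to\infty$, then for every fixed $T>0$, $\liminf\cR(\cP_0(\mu),T/\sqrt n)\ge1/2$.
\item[(b)] For all $n$ and $p$, $\cR(\cP_1,c\min\{1,\epsilon_n\})\ge1/4$ and $\cR(\cP_2,c/\sqrt n)\ge1/4$.
\item[(c)] If $p\ge28n^2$, then $\cR(\cP_1\cap\cP_2,1/2)\ge1/4$.
\item[(d)] If $\tilde Z=(Z,Z^2,Z^3)^\tau$ and $p\ge48n$, then $\cR(\cQ,c\min\{1,\epsilon_n^{1/2}\})\ge1/4$.
\end{itemize}}

Proposition 2.1, Theorem 4.1 and part (a) give an exact answer to the question in Section 1.

\hd{Corollary 5.2} {\it Fix any centered, nonconstant, non-normal sub-Gaussian law $\mu$, and take $K$ and $R$ large enough. An estimator of $\theta$ that is root-$n$ consistent uniformly over $\cP_0(\mu)$ exists if and only if $p=O(n)$. This is so whether or not $\mu$ is known.}

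\hd{Remark 5.1.}
\begin{itemize}
\item[(1)] By Lu (2026), the positive half of the corollary has no analogue for normal $\mu$ in mean squared error.
\item[(2)] The examples in (b) and (c) have $E(UU^\tau)=I_p$, so knowing the covariance of $U$ would not improve those bounds. The example in (d) has one small eigenvalue.
\item[(3)] In $\cP_2$ there is no range of powers of $n$ with an intermediate rate. The error is of order $n^{-1/2}$ for all $p=o(n^2)$, and of order at least one for $p\ge28n^2$.
\item[(4)] We have not determined the exact rate over all of $\cP_0$ when $p/n\to\infty$. While the bound in Theorem 4.1 tends to zero, the rate lies between that bound and $\epsilon_n$.
\end{itemize}

\appendix
\section*{Supplementary Materials}
\setcounter{section}{1}\setcounter{equation}{0}

Constants $c,C$ depend only on the class. Put $\Sigma=E(UU^\tau)$ and $D_r=\{|\zeta|\le R+r\}$. Condition {\it C1} gives $EU=0$, $\Sigma\preceq K^2I$ and $\|a^\tau U\|_s\le C\sqrt s\,|a|$. Under {\it C2}, the variables $e^{t|L|}$ and $e^{t|Z|}$ have bounded moments of each fixed order for bounded $t$, so all the transforms below are entire. We write $E_U$ for the expectation over a new $U$ with the sample held fixed. For a random entire function $\Delta$, Cauchy's formula gives
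\begin{equation}\label{cau}
E\sup_{D_2}|\Delta|\le(R+3)\sup_{|\zeta|=R+3}\{E|\Delta(\zeta)|^2\}^{1/2}.
\end{equation}

\hd{Proof of Proposition 2.1.} If $M_W$ has no zero in $D_0$, then $\log M_W$ is analytic there, vanishes at $0$, and has real part at most $K^2R^2/2$. The Borel--Carath\'eodory bound on Taylor coefficients gives $|\kappa_j|/j!\le K^2R^{2-j}$. If all cumulants of order at least three vanish, then $\log M_W$ is quadratic and $W$ is normal or constant. \hfill$\Box$

\hd{Proof of Lemma 2.2.} By (\ref{fact}), $E\{e^{\zeta Z}/F_h(\zeta)|U\}=e^{\zeta L}/H_h(\zeta)$ on $\Gamma$. This function is analytic inside $\Gamma$, so $E(V|U)=0$. Hence $E(V\eta)=E\{Vg(U)\}=0$. Finally, $E(VZ)=\Rea(2\pi iN)^{-1}\oint F_h'/F_h=1$ by the argument principle. \hfill$\Box$

\hd{Proof of Theorem 3.1.} Condition on the first two parts of the sample. We may work on the event that the pair is valid, $|F_h|\ge c$ and $|G_h|\le M$ on $\Gamma$, and $\|h\|_{24}\le MB_n$. Its limiting probability is arbitrarily close to one for large $M$. Drop the subscript $h$.

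Let $\hat G=\PP_3(h\eta e^{\zeta Z})$. By H\"older's inequality and (\ref{cau}), both $\hat F-F$ and $\hat G-G$ are $O_p(B_n/\sqrt n)$ uniformly on $D_2$. By Rouch\'e's theorem, $\hat N=N$ with probability tending to one. The argument principle gives $\PP_3(\hat VZ)=1$, so
$$\hat\theta-\theta=\Rea\frac1{2\pi iN}\oint_\Gamma\frac{\hat G}{\hat F}\,d\zeta .$$
By (\ref{fact}) and validity, $r=G/F$ extends analytically inside $\Gamma$. Thus $\oint r=0$, and $|r|\le M/c$ on $\Gamma$. Since
$$\hat G/\hat F-r=\{(\hat G-G)-r(\hat F-F)\}/\hat F,$$
we obtain
$$\hat\theta-\theta=\PP_3\psi+O_p(B_n^2/n),\qquad
\psi=\Rea\frac{h(U)}{2\pi iN}\oint_\Gamma\frac{e^{\zeta Z}\{\eta-r(\zeta)\}}{F(\zeta)}\,d\zeta .$$
Here $E\psi=0$, and $\|\psi\|_3=O(B_n)$ because $1/3=1/4+1/24+1/24$. This proves the rate.

Now let $B_n$ be bounded. The variable $\psi$ equals $V\eta$ plus a function of $X$. By {\it C4} and $E(VZ)=1$,
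$$E\psi^2\ge K^{-2}EV^2\ge K^{-2}/EZ^2\ge c .$$
The Berry--Esseen theorem therefore applies to $\PP_3\psi$. Also $\hat r-r=o_p(1)$ uniformly on $\Gamma$, so
$$|\hat\psi-\psi|\le o_p(1)\,|h(U)|\,e^{(R+1)|Z|}(1+|\eta|+|Z|),$$
with the same factor $o_p(1)$ for all observations. Hence $\hat\sigma^2-E\psi^2=o_p(1)$, and (\ref{clt}) follows. \hfill$\Box$

\hd{Lemma A1} {\it For each $\rho>0$ there is $c>0$ such that, under C2 and for every $\zeta_0\in D_0$:
(i) if $|M_W(\zeta_0)|<c$, then $M_W$ has a zero in $|\zeta-\zeta_0|<\rho$;
(ii) $\max_{\rho\le s\le2\rho}\min_{|\zeta-\zeta_0|=s}|M_W(\zeta)|\ge c$.}

\hd{Proof.} The entire functions with $f(0)=1$ and $|f(\zeta)|\le e^{K^2|\zeta|^2/2}$ form a compact set under locally uniform convergence, by Montel's theorem. If either claim fails, take counterexamples with $c\to0$ and pass to a limit $(f,\zeta_0)$, where $f\not\equiv0$. In case (i), $f(\zeta_0)=0$, which contradicts Hurwitz's theorem. In case (ii), $f$ has no zero on some circle about $\zeta_0$ with radius in $[\rho,2\rho]$, which contradicts uniform convergence. \hfill$\Box$

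\hd{Lemma A2} {\it Assume C1--C4 and $1\le B_n=o(\sqrt n)$. Suppose that $\|h_j\|_{24}=O_p(B_n)$, and that there are nonrandom functions $\bar h_j$ with $\|\bar h_j\|_2\le C$ such that, for every nonrandom complex function $w(U)$,
\begin{equation}\label{wk}
E\big|E_U\{(h_j-\bar h_j)w\}\big|^2\le CB_n^2\|w\|_2^2/n .
\end{equation}
Put $\bar H_j=H_{\bar h_j}$. Then, uniformly on $D_2$,
\begin{equation}\label{unif}
H_{h_j}=\bar H_j+o_p(1),\qquad \tilde F_j=M_WH_{h_j}+o_p(1),\qquad G_{h_j}=O_p(1).
\end{equation}
If also $\max_j|\bar H_j|\ge2c_0>0$ on $D_0$, then for a suitable constant $\rho$ the rule (\ref{sel}) satisfies the assumptions of Theorem 3.1.}

\hd{Proof.} The first and third parts of (\ref{unif}) follow from (\ref{fact}), (\ref{cau}) and (\ref{wk}), with $w=e^{\zeta L}$ and $w=ge^{\zeta L}$. The second follows from (\ref{cau}), conditionally on the first part of the sample.

Write $H_j=H_{h_j}$. For some constant $C_0\ge c_0$, with probability tending to one, $\max_j|H_j|\ge c_0$ on $D_0$ and $\max_j|H_j|\le C_0$ on $D_2$. Then $|H_j'|\le C_0$ on $D_1$. Take $\rho=c_0/(8C_0)$.

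At a zero of $M_W$ in $D_0$, the first objective in (\ref{sel}) is $o_p(1)$. Hence $c_0|M_W(\hat\zeta)|=o_p(1)$. By Lemma A1(i), with probability tending to one $M_W$ has a zero at distance less than $\rho$ from $\hat\zeta$.

Let $\mu^*\ge c$ be the maximum in Lemma A1(ii) at $\hat\zeta$, and let $D$ be the closed disc of radius $2\rho$ about $\hat\zeta$. Some $H_j$ has modulus at least $c_0$ at $\hat\zeta$, and so at least $3c_0/4$ on $D$. The second objective in (\ref{sel}) therefore has maximum at least $3c_0\mu^*/4-o_p(1)$. If $H_j$ vanishes somewhere in $D$, then $|H_j|\le4\rho C_0=c_0/2$ on $D$, and its objective is at most $c_0\mu^*/2+o_p(1)$ for every $s$. Thus, with probability tending to one, the selected $H_j$ has no zero in $D$, and $|F_h|\ge c_0c/2$ on $\Gamma$. The pair is then valid. \hfill$\Box$

\hd{Proof of Theorem 4.1.} Let $T=I-\Sigma/K^2$, so that $0\preceq T\preceq I$. The recursion (\ref{sgd}) reads
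$$b_t-\alpha=T(b_{t-1}-\alpha)+\xi_t,$$
where the $\xi_t$ are martingale differences. Hence $\bar b=Eb_J=(I-T^J)\alpha$. Both $|\bar b|$ and $|\alpha-\bar b|$ are at most $K$. Put $\bar L=\bar b^\tau U$ and $\bar h_j=\bar L^j$.

{\it Step 1: choice of $J$ and $k$.} Since $x(1-x)^{2J}\le1/(2J)$ on $[0,1]$,
$$\|L-\bar L\|_2^2=\alpha^\tau\Sigma T^{2J}\alpha\le K^4/(2J).$$
For $\zeta\in D_0$ it follows that
$$|Ee^{\zeta(L-\bar L)}-1|\le R\|L-\bar L\|_2\,\|e^{R|L-\bar L|}\|_2\le C/\sqrt J,$$
with $C$ independent of $J$. Fix $J$ so that this is at most $1/4$. Next,
$$Ee^{\zeta(L-\bar L)}=\sum_{j\ge0}\frac{(-\zeta)^j}{j!}\bar H_j(\zeta),\qquad |\bar H_j(\zeta)|\le C(C\sqrt j)^j .$$
Fix $k$ so that the terms with $j>k$ contribute at most $1/4$. Then $\max_{j\le k}|\bar H_j|\ge e^{-R}/2$ on $D_0$.

{\it Step 2: fluctuations.} Each batch has size of order $n$. By {\it C1} and {\it C2}, for every complex vector $u$,
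$$E\{|u^\tau\xi_t|^2\,|\,b_{t-1}\}\le C|u|^2(1+|b_{t-1}|^2)/n .$$
Let $\lambda=1+p/n$. Summing over a basis and using induction gives $E|b_t|^2\le C\lambda^t$ for $t\le J$. Since $b_J-\bar b=\sum_tT^{J-t}\xi_t$, we also get
$$E|u^\tau(b_J-\bar b)|^2\le C|u|^2\lambda^J/n .$$
Take $B_n=\lambda^{Jk/2}$. H\"older's inequality gives $\|h_j\|_{24}\le C\prod_{l\le j}|b^{(l)}|=O_p(B_n)$. Replacing one factor at a time,
$$E_U\{(h_j-\bar h_j)w\}=\sum_{l=1}^j(b^{(l)}-\bar b)^\tau u_l,\qquad
u_l=E_U\Big\{Uw\bar L^{l-1}\prod_{l<l'\le j}b^{(l')\tau}U\Big\}.$$
The vector $u_l$ is independent of $b^{(l)}$, and $|u_l|\le C\|w\|_2\prod_{l<l'\le j}|b^{(l')}|$. This proves (\ref{wk}). Lemma A2 and Theorem 3.1 complete the proof, since $B_n$ is bounded when $p=O(n)$. \hfill$\Box$

\hd{Lemma A3} {\it Assume C1 and C2. For fixed $k$, the weights (\ref{sir}) satisfy $\|h_j\|_{24}=O_p(B_n)$ and (\ref{wk}), with $B_n=(1+p/n)^{1/2}$, $\bar h_0=1$, $\bar h_j=a_j^\tau U$ and $a_j=E(Z^jU)$. Moreover, for every $\delta'>0$ there are $k$ and $c>0$ such that, for $\zeta\in D_0$,
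$$|M_L(\zeta)|+|M_L'(\zeta)|\ge\delta'\quad\Longrightarrow\quad\max_{0\le j\le k}|\bar H_j(\zeta)|\ge c .$$}

\hd{Proof.} We have $|a_j|\le C$ and $E|u^\tau(\hat a_j-a_j)|^2\le C|u|^2/n$. Summing over a basis gives $E|\hat a_j|^2\le CB_n^2$, and so the bound on $\|h_j\|_{24}$. Taking $u=E(Uw)$, for which $|u|\le K\|w\|_2$, gives (\ref{wk}).

Since $\bar H_0=M_L$, we may suppose that $|M_L'(\zeta)|\ge\delta'/2$. Let $u=E(Ue^{\zeta L})$. Then $M_L'(\zeta)=\alpha^\tau u$, so $|u|\ge\delta'/(2K)$. With $d_j=E(L^jU)$ we have $d_0=0$, $|d_j|\le C(C\sqrt j)^j$ and
$$|u|^2=\sum_{j\ge1}\frac{\bar\zeta^{\,j}}{j!}\,d_j^\tau u .$$
Choose $k$ so that $\sum_{j>k}R^j|d_j|/j!\le\delta'/(4K)$. Then $\max_{j\le k}|d_j^\tau u|\ge e^{-R}|u|^2/2$. By independence,
$$a_j=\sum_{l=1}^j\binom jlE(W^{j-l})\,d_l .$$
This system is triangular with unit diagonal and bounded entries, so its inverse is bounded. As $\bar H_j(\zeta)=a_j^\tau u$ for $j\ge1$, the claim follows. \hfill$\Box$

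\hd{Proof of Theorem 4.2.} Apply Lemma A3 with $\delta'=\delta$, then Lemma A2 and Theorem 3.1. Here $B_n/\sqrt n\le\epsilon_n\to0$. \hfill$\Box$

\hd{Proof of Theorem 4.3.} Let $C_1\ge1$ bound $M_W$, $M_L$ and their first two derivatives on $D_1$. Put $c_1=\delta/(8C_1)$ and $\rho=c_1/(2C_1)$. We first show that if
\begin{equation}\label{good}
\zeta_0\in D_0,\qquad |M_Z'(\zeta_0)|\ge\delta/4,\qquad |M_W(\zeta_0)|\le c_1\rho/4,
\end{equation}
then the pair $(1,\{|\zeta-\zeta_0|=\rho\})$ is valid and $|M_Z|\ge c_2:=c_1^2\rho/4$ on the circle.

Indeed, $M_Z'=M_W'M_L+M_WM_L'$ gives $|M_W'M_L|\ge\delta/8$ at $\zeta_0$. So $|M_W'(\zeta_0)|$ and $|M_L(\zeta_0)|$ are both at least $c_1$, and $|M_L|\ge c_1/2$ on the closed disc. On the circle,
$$|M_W(\zeta)-M_W'(\zeta_0)(\zeta-\zeta_0)|\le c_1\rho/4+C_1\rho^2/2=c_1\rho/2 .$$
Hence $|M_W|\ge c_1\rho/2$ there, and by Rouch\'e's theorem $M_W$ has one zero inside.

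(a) Take $k$ from Lemma A3 with $\delta'=\delta/(4C_1)$. Since $p=o(n^2)$, (\ref{unif}) holds. Also $\PP_2(Ze^{\zeta Z})=M_Z'(\zeta)+o_p(1)$ uniformly on $D_2$, by (\ref{cau}). So with probability tending to one, $\zeta^*$ is feasible and $|M_Z'(\hat\zeta)|\ge\delta/4$. The latter inequality gives $|M_L|+|M_L'|\ge\delta'$ at $\hat\zeta$, and hence $\max_j|\bar H_j(\hat\zeta)|\ge c$. Comparing the objective at $\hat\zeta$ and at $\zeta^*$ now gives $M_W(\hat\zeta)=o_p(1)$. Thus $\hat\zeta$ satisfies (\ref{good}) with probability tending to one. Theorem 3.1 applies with $h=1$ and $B_n=1$.

(b) Take a finite net of $D_0$, with mesh depending only on the class, so fine that the point nearest to $\zeta^*$ satisfies (\ref{good}). Around every point of the net draw the circle of radius $\rho$, and perform {\it S3} with $h=1$. Retain the circles on which $|\hat F|\ge c_2/2$ and $\hat N\ge1$, and form the union of their normal confidence intervals. The circle near $\zeta^*$ is retained with probability tending to one, and its interval has nominal asymptotic coverage by Theorem 3.1. On every retained circle the lower bound on $|\hat F|$ gives $\hat\theta-\theta=O_p(1)$ and $\hat\sigma=O_p(1)$. This bounds the lengths. \hfill$\Box$

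\hd{Proof of Theorem 4.4.} The mean of $\hat\Lambda$ is $\Lambda=\Sigma_{U,\tilde Z}^\tau\Sigma_{U,\tilde Z}$. By {\it C1}, $E(U_1^\tau U_2)^4\le CE|U|^4\le Cp^2$. Hence each entry of the kernel has second moment at most $Cp$. Its projection on one observation has the form $\tilde Z^{(j)}U^\tau u$ with $|u|\le C$, and so has bounded variance. The variance formula for $U$-statistics gives $\|\hat\Lambda-\Lambda\|=O_p(\epsilon_n)$.

With probability tending to one, $w^*/\{w^{*\tau}\PP_n(\tilde ZZ)\}$ is feasible, and it lies in the null space of $\Lambda$. Therefore
$$|\Sigma_{U,\tilde Z}\hat w|^2=\hat w^\tau\Lambda\hat w\le8K^2\|\hat\Lambda-\Lambda\| .$$
Also $|\Sigma_{U,\tilde Z}\hat w|\le C$. The result follows from
$$\hat\theta-\theta=\hat w^\tau\PP_n(\tilde Z\eta)=\gamma^\tau\Sigma_{U,\tilde Z}\hat w+O_p(n^{-1/2}).\eqno\Box$$

The lower bounds hide one non-normal variable in a random direction of a normal design, as in non-Gaussian component analysis (see Diakonikolas, Kane and Stewart 2017). Let $\omega$ be uniform on the unit sphere of $\mathbb R^p$, and let $\mathbf G$ be an independent $n\times p$ standard normal matrix, with law $Q$. For $a\in\mathbb R^n$, let $Q_a$ be the law of
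$$\mathbf U=a\omega^\tau+\mathbf G(I-\omega\omega^\tau).$$

\hd{Lemma A4} {\it If $p\ge2n+4$, then $\KL(Q_a\|Q)\le(2n+|a|^2+|a|^4/2)/p$.}

\hd{Proof.} Both laws are invariant under right multiplication by orthogonal matrices. So the divergence equals that between the laws of $S=\mathbf U\mathbf U^\tau$. Under $Q$ this is Wishart with $p$ degrees of freedom, with density $c_p(\det S)^{(p-n-1)/2}e^{-{\rm tr}S/2}$. Under $Q_a$, $S=aa^\tau+S_0$, where $S_0$ is Wishart with $p-1$ degrees of freedom. Put $\nu=p-n$ and $x=|a|^2$. The log likelihood ratio is
$$\Big\{\log\frac{c_{p-1}}{c_p}-\frac12\log\det S_0\Big\}
+\Big\{\frac x2-\frac{\nu-1}2\log(1+a^\tau S_0^{-1}a)\Big\}.$$
We use two standard facts (Muirhead 1982, Chapter 3): $\det S_0$ is a product of independent $\chi^2_j$ variables, $\nu\le j\le p-1$, and $a^\tau S_0^{-1}a$ has the law of $x/\chi^2_\nu$.

Since $c_{p-1}/c_p=E(\det S_0)^{1/2}$, Jensen's inequality bounds the mean of the first brace by
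$$\sum_j(\log E\chi_j-E\log\chi_j)\le\sum_j\frac12\log\frac j{j-2}\le\frac n{\nu-2}.$$
The function $y\mapsto\log(1+x/y)$ is convex, so
$$E\log(1+x/\chi^2_\nu)\ge\log(1+x/\nu)\ge x/\nu-x^2/(2\nu^2).$$
The mean of the second brace is therefore at most $x/(2\nu)+x^2/(4\nu)$. Finally, $\nu-2\ge p/2$. \hfill$\Box$

\hd{Proof of Theorem 5.1.} Throughout, $\varepsilon$ is standard normal and independent of everything else, and bold letters denote the $n$ observations. If two mixtures of models have values of $\theta$ that differ by $2t$, then $\cR(\cP,t)\ge(1-{\rm TV})/2$, where TV is their total variation distance. We use this with Pinsker's inequality ${\rm TV}\le(\KL/2)^{1/2}$.

{\it The parametric bound.} Take $U$ standard normal, $\alpha=\gamma=0$, $W$ a random sign, and $\theta=\pm t$. These models lie in $\cP_1\cap\cP_2$, and the divergence is $2nt^2$. With $t=1/(2\sqrt n)$ we get $\cR(\cP_1\cap\cP_2,t)\ge1/4$. This proves the second claim of (b), and also the first when $p<2n+4$. From now on $p\ge2n+4$.

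{\it Parts (a) and (b).} Let $A$ and $W$ be independent with the same law $\mu$. Let $\omega^\tau U=A$, and let $U$ be independently standard normal on $\omega^\perp$. Put $Z=A+W$, $D=W-A$ and
$$Y=\pm tD+\varepsilon=\pm tZ\mp2t\,\omega^\tau U+\varepsilon .$$
For each $\omega$ and small $t$ this model lies in $\cP_0(\mu)$, with $\alpha=\omega$ and $\theta=\pm t$. Mix over $\omega$, and give the statistician $\mathcal G=(Z_i,|D_i|)_{i\le n}$ as well.

Write $D_i=s_i|D_i|$, with $s_i$ an independent random sign when $D_i=0$. By exchangeability of $A$ and $W$, the $s_i$ are independent uniform signs given $\mathcal G$. So the law of $\mathbf Y$ given $\mathcal G$ is the same for $+t$ and $-t$, and so is the law of $(\mathcal G,\mathbf U)$. Consider the law with these two components under which $\mathbf Y$ and $\mathbf U$ are conditionally independent given $\mathcal G$. The divergence of either mixture from this common law is the conditional mutual information $I_n=I(\mathbf Y;\mathbf U|\mathcal G)$. Hence ${\rm TV}\le(2I_n)^{1/2}$.

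We bound $I_n$ by a standard strong data processing argument (see Polyanskiy and Wu 2017). Let $s$ be a uniform sign and $y=bs+\varepsilon$. Let $O$ be any variable with $(s,O)$ independent of $\varepsilon$, and put $e=E(s|O)$. Given $O$, the density of $y$ with respect to its marginal law is $1+e\tanh(by)$. Bounding the divergence by the $\chi^2$ divergence,
$$I(y;O)\le Ee^2\,E\tanh^2(by)\le Ee^2\min\{1,b^2(1+b^2)\}\le2b^2Ee^2 .$$
Since $I(s;O)\ge Ee^2/2$, we get $I(y;O)\le4b^2I(s;O)$. Also $I(s;O)\le1$.

Apply this conditionally on $\mathcal G$, with $b=\pm t|D_i|$ and $O=(\mathbf U,s_1,\dots,s_{i-1})$. The chain rule, conditional independence and data processing give, for any $M>0$,
\begin{align*}
I_n&\le\sum_iI(Y_i;\mathbf U,s_1,\dots,s_{i-1}|\mathcal G)\\
&\le4t^2\big[M^2I(\mathbf s;\mathbf U|\mathcal G)+nE\{D^21(|D|>M)\}\big].
\end{align*}
Moreover, by Lemma A4,
$$I(\mathbf s;\mathbf U|\mathcal G)\le I(\mathbf A;\mathbf U)\le E\KL(Q_{\mathbf A}\|Q)\le C_\mu n^2/p .$$
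For (a), take $t=T/\sqrt n$, let $n\to\infty$ and then $M\to\infty$. This gives $I_n\to0$.

For (b), let $\mu$ be the law of a random sign and take $M=2$. Then $M_L=M_W=\cosh$ and $|\cosh\zeta|+|\sinh\zeta|\ge1$, so the models lie in $\cP_1$ for $t\le1$. We may take $C_\mu=4$, which gives $I_n\le64t^2n^2/p$. The choice $t=\min\{1,\sqrt p/(23n)\}$ makes ${\rm TV}\le1/2$. Since $\epsilon_n\le2\sqrt p/n$, this proves (b).

{\it Parts (c) and (d).} Let $A$ and $A'$ be independent random signs, and let $0<t\le1$. Put
$$Z=A+2A',\qquad Y=tA+\varepsilon .$$
Let $U$ be independently standard normal on $\omega^\perp$, and consider two models:
\begin{align*}
&\omega^\tau U=tA, &&\theta=0,\quad\gamma=\omega;\\
&\omega^\tau U=tA', &&\theta=t,\quad\gamma=-2\omega .
\end{align*}
The law of $(\mathbf Z,\mathbf Y)$ is the same in both. After mixing over $\omega$, Lemma A4 shows that each has divergence at most
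$$\kappa=(3n+t^4n^2/2)/p$$
from the product of that law with $Q$. Hence ${\rm TV}\le(2\kappa)^{1/2}$, which is at most $1/2$ when $\kappa\le1/8$.

For (c), take $t=1$. Then $\kappa\le1/8$ when $p\ge28n^2$. In the first model $W=2A'$, and $\zeta^*=i\pi/4$ gives $|M_Z'(\zeta^*)|=\sqrt2$. In the second, $W=A$, and $\zeta^*=i\pi/2$ gives $|M_Z'(\zeta^*)|=1$. The function $M_L$ is $\cosh\zeta$ or $\cosh2\zeta$. So both models lie in $\cP_1\cap\cP_2$.

For (d), note that $Z\in\{\pm1,\pm3\}$, so $|\tilde Z|<29$, and that
$$A'/2=(13Z-Z^3)/24,\qquad A=(Z^3-7Z)/6 .$$
These are the instruments $w^{*\tau}\tilde Z$ required by {\it C7} in the first and second models respectively. Both models therefore lie in $\cQ$. If $p\ge48n$ and $t^4=\min\{1,p/(8n^2)\}$, then $\kappa\le1/8$. Thus $\cR(\cQ,t/2)\ge1/4$, which proves (d). \hfill$\Box$

\section*{References}
\begin{description}\small
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}.
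\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. {\it arXiv:2408.06103}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. FOCS}.
\item Geary, R. C. (1942). Inherent relations between random variables. {\it Proc. Roy. Irish Acad.} A, {\bf 47}.
\item Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. {\it Ann. Statist.}, {\bf 21}, 867--889.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}, {\bf 15}.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. {\it NeurIPS}; arXiv:2507.02275.
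\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. {\it NeurIPS}; arXiv:1805.01626.
\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. {\it J. Am. Statist. Assoc.}, {\bf 86}.
\item Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv preprint, July 2014.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. {\it arXiv:2610.06875}.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it Proc. ICML}.
\item Mattner, L. (1993). Some incomplete but boundedly complete location families. {\it Ann. Statist.}, {\bf 21}.
\item Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory.} Wiley.
\item Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In {\it Convexity and Concentration}, Springer.
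\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. {\it Econometrica}, {\bf 18}.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.}, {\bf 42}.
\item Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. {\it arXiv:2604.11550}.
\item Zhang, C. H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}.
\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. {\it Electron. J. Statist.}, {\bf 12}.
\end{description}

\end{document}
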